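# Learning the Wavelet from the Network: Blind Identification of Multiscale Dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

Locally stationary wavelet models split a multivariate time series into scale-specific subprocesses, and the split depends on a wavelet chosen by the analyst. In the recent network version of the model (Net-LSW), the inverse spectrum at each scale vanishes on the missing edges of a graph. We ask whether these zeros determine the scales when the wavelets are replaced by arbitrary unknown filters, and we find the exact threshold. On a connected network with $m\ge1$ missing edges, observed through $R$ regimes, almost every process with $J$ scales is the unique sparsest explanation of its autocovariance if and only if $J\le Rm$. The network itself need not be known. Knowing it raises the threshold in exactly one case, a stationary process on a clique with one pendant node, and then by one scale. We give two closed-form procedures that return the autocorrelation wavelets as eigenvectors. We also estimate the number of scales and their networks consistently, and the autocorrelation wavelets at rate $T^{-1/2}$. The resulting local partial coherences are asymptotically equivalent to those computed with the true wavelet and network.

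*Keywords:* blind source separation; graphical models; identifiability; nonstationary time series; wavelets

# 1 Introduction

Signals recorded on a network often interact differently over short and long horizons, and these interactions change with time. Locally stationary wavelet (LSW) processes (Nason et al. 2000) and their multivariate extension (Park et al. 2014) describe such behaviour through one evolving spectral matrix per scale. Jiménez-Varón, Knight & Nunes (2026) added a graph to this description. In their Net-LSW process, the inverse of each spectral matrix is zero on the missing edges of a known network. They use the model to assign direct links between banks to particular time scales.

Any such assignment is relative to a wavelet. The uniqueness theory of Nason et al. (2000) holds once the wavelet is fixed, and using the wrong wavelet distorts the estimated spectrum (Gott & Eckley 2013). Cardinali & Nason (2017) select a basis from the data, but within a prescribed library of wavelet packets. It is therefore natural to ask whether the subprocesses belong to the process or to the analyst: *if nothing is assumed about the shape of the filters, does the network determine them?*

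This is a blind separation problem, although the classical results do not cover it. Second order methods (Belouchrani et al. 1997, Pham & Cardoso 2001) rely on each source having a rank-one covariance across channels. Here every source has full rank, as in the audio model of Duong et al. (2010), and its only cross-channel structure is a sparse inverse. Uniqueness results involving a sparse inverse, such as that of Janzamin & Anandkumar (2014), separate one Markov component from a component of a different type.

The closest general result is the generalized trisecant lemma. It states that the span of $J$ general points on an irreducible, linearly nondegenerate projective variety of codimension at least $J$ contains no further point of the variety (Flenner et al. 1999). Domanov & De Lathauwer (2016) develop uniqueness results of this kind for source separation. Johnston et al. (2023) recover the points in a smaller range, with a running time exponential in the degree of the defining equations. Together with our Lemma A.1, the trisecant lemma gives uniqueness on a single known network when $J\le Rm$. It does not compare different networks, and it does not decide the borderline case, where a competing solution must be real and positive definite and must come from actual filters.

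Our first contribution settles both matters. We show that, below the threshold, mixing scales creates edges, so the true scales form the basis of the lagged autocovariances with the sparsest inverses. The sparsest-basis principle is familiar from dictionary learning (Spielman et al. 2012), where the constraint is linear. Here a single mixing coefficient can produce of order $n^2$ zeros on $n$ nodes, so counting equations is not enough. We then classify the networks on which uniqueness survives at the borderline.

Our second contribution is constructive. On a known network of minimum degree $\delta$, one regression and one eigendecomposition recover up to $(n-1)/\delta$ scales. With enough variation in time, one conditional independence recovers any finite number of scales. Finally, we show that learning the wavelet and the network has no first order cost for local inference.

Section 2 fixes notation and recalls the Net-LSW model, and Section 3 formulates the problem. Section 4 gives the identification results, and Section 5 treats recovery and estimation. Section 6 contains a worked example. All proofs are in the Supplementary Material.

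# 2 Background

## 2.1 Network and Matrix Notation

A network is a graph $\mathcal G=(\mathcal N,\mathcal E)$ on $\mathcal N=\{1,\dots,n\}$, with $n\ge3$. It has $m=\binom n2-|\mathcal E|$ missing edges. For $F\subseteq\mathcal N$, we write $\partial F$ for the nodes outside $F$ that have a neighbour in $F$. The submatrix of $S$ with rows $U$ and columns $K$ is $S[U,K]$. A positive definite matrix is *Markov on* $\mathcal G$ if its inverse vanishes at every missing edge.

## 2.2 Brief Review of Net-LSW Processes

A Net-LSW process with $J$ active scales has the form

$$X_t=\sum_{j=1}^J\sum_{k\in\mathbb Z}W_j(k/T)\,\psi_j(t-k)\,\xi_{j,k},\qquad t=0,\dots,T-1. \tag{1}$$

The $\psi_j$ are discrete wavelets and the amplitude matrices $W_j(z)$ are diagonal. The $\xi_{j,k}$ are independent centred Gaussian vectors, with unit variances and correlation matrices $\Lambda_j(k/T)$ that are Markov on $\mathcal G$. Functions of $z$ are extended by constants outside $[0,1]$.

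The spectrum $S_j=W_j\Lambda_jW_j$ is then Markov on $\mathcal G$, and every Markov matrix can be written in this way. With $\Theta_j=S_j^{-1}$, the partial coherence is $\eta_j[p,q]=-\Theta_j[p,q]/(\Theta_j[p,p]\Theta_j[q,q])^{1/2}$. The local autocovariance is

$$C(z,\tau)=\sum_{j=1}^J S_j(z)\Psi_j(\tau),\qquad \Psi_j(\tau)=\sum_t\psi_j(t)\psi_j(t+\tau). \tag{2}$$

We write $w_j(\omega)=\sum_\tau\Psi_j(\tau)e^{i\omega\tau}\ge0$ for the squared gain of $\psi_j$.

# 3 Net-LSW Processes with Unknown Filters

We now drop every property that makes the $\psi_j$ wavelets, and we allow each scale its own network.

**Definition 3.1 (Representation).** *A representation of $C$ with $J$ scales is an expression (2) in which the $S_j(z)$ are positive definite and the $\psi_j$ are real, finitely supported filters of unit norm with linearly independent autocorrelations. The network of scale $j$ consists of the pairs at which $\Theta_j(z)$ is nonzero for some $z$. Two representations are the same if their pairs $(\Psi_j,S_j)$ agree up to order.*

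The filters need not be orthogonal, or be dilations of one another. Daubechies wavelets at distinct scales, including Haar, satisfy the definition (Nason et al. 2000). A filter enters (2) only through $\Psi_j$, so its phase is not a target.

**Definition 3.2 (Identification).** *A representation with $J$ scales, all Markov on $\mathcal G$, is* identified with known network *if no other representation has at most $J$ scales, all Markov on $\mathcal G$. A representation is* identified with unknown network *if every other one has more scales, or has the same number of scales and more edges in total.*

The second definition needs some preference for sparsity, since every positive definite matrix is Markov on the complete graph.

Fix connected graphs $\mathcal G_j=(\mathcal N,\mathcal E_j)$ with $m_j$ missing edges, and distinct times $z_1,\dots,z_R\in(0,1)$. The *parameter* is the list of diagonal and edge entries of the matrices $\Theta_j(z_r)$. It ranges over an open convex cone, and "almost every" refers to Lebesgue measure on this cone. The exceptional sets below depend neither on the filters nor on the spectra at other times. We say that the process has $R$ *regimes* if $[0,1]$ splits into $R$ intervals, one around each $z_r$, on which the spectra are constant. A stationary process has one regime.

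# 4 Identification from Missing Edges

The proofs for this section are in Section A of the Supplementary Material.

Because the $\Psi_j$ are linearly independent, the lagged autocovariances span the same linear space as the spectra. The task is to find the right basis of that space, and the following result distinguishes it.

**Proposition 4.1 (Mixing creates edges).** *For almost every parameter, the following holds. Let $I$ be any set of $s\ge2$ scales, and let $(c_l)_{l\in I}$ be any nonzero reals for which the $R$ matrices $\sum_{l\in I}c_lS_l(z_r)$ are invertible. Then, for each $j\in I$, their inverses have in total at most*

$$\max\{s-1,\;Rm_j-s+1\} \tag{3}$$

*zeros above the diagonal.*

The coefficients may depend on the parameter. The proof combines Terracini's tangent space argument with Palatini's argument on the growth of joins (see Ådlandsvik 1987).

**Remark 1 (Counting equations is not enough).** One might expect $s-1$ free ratios to produce at most $s-1$ zeros. Take two scales on the path $1,2,\dots,n$, with $\Theta_1$ and $\Theta_2$ of opposite signs at $(i,i+1)$. Choose $c_1,c_2>0$ so that $c_1\Theta_2+c_2\Theta_1$ vanishes there, which makes it block diagonal. Then

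$$(c_1S_1+c_2S_2)^{-1}=\Theta_2(c_1\Theta_2+c_2\Theta_1)^{-1}\Theta_1$$

vanishes at every $(p,q)$ with $p<i$ and $q>i+1$. One ratio has produced $(i-1)(n-i-1)$ zeros, on an open set of parameters.

**Proposition 4.2 (Identification).** *Suppose that $J\le Rm_j$ for every $j$. Then, for almost every parameter and for all filters as in Definition 3.1, the representation is identified with unknown network. Thus $C$ determines $J$, the networks $\mathcal G_j$, the autocorrelations $\Psi_j$, and the spectra $S_j(z)$ at all times.*

Nonstationarity helps here, because the filters stay fixed while each new time supplies new constraints. On a path with three nodes, the single missing edge identifies any finite number of scales, provided the spectra are generic at that many times.

We next show that the condition cannot be weakened, even when the true filters are ordinary wavelets. Call $(\mathcal G,R)$ *exceptional* if $R=1$ and $\mathcal G$ consists of a clique on $n-1$ nodes and one further node of degree one.

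**Proposition 4.3 (Sharpness).** *Let the filters be Daubechies wavelets at $J$ distinct scales. Let all scales share a connected network $\mathcal G$, and let the process have $R$ regimes.*

*(a) If $J\ge Rm+2$, then for almost every parameter there is a family, of dimension $J-1-Rm$, of representations with $J$ scales that are Markov on $\mathcal G$.*

*(b) If $J=Rm+1$, $m\ge1$ and $(\mathcal G,R)$ is not exceptional, then a second such representation exists on a nonempty open set of parameters.*

*(c) If $J=m+1$ and $(\mathcal G,R)$ is exceptional, then almost every parameter is identified with known network. On a nonempty open set, it is not identified with unknown network.*

The proof of (b) reduces every nonexceptional case to one of six small configurations. Propositions 4.2 and 4.3 together answer our question.

**Corollary 4.1 (Exact threshold).** *In the setting of Proposition 4.3, let $m\ge1$. Almost every parameter is identified with unknown network if and only if $J\le Rm$. The same criterion holds with known network, except that it becomes $J\le m+1$ in the exceptional case.*

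Taking $m=0$ in part (a) shows that two scales of an unconstrained multivariate LSW process already cannot be separated blindly. The identifying information comes from the missing edges.

**Remark 2 (The network is a scale-wise object).** The Fourier spectrum $\sum_jw_j(\omega)S_j(z)$ mixes all the scales at all but finitely many frequencies. If $2\le J\le m$, Proposition 4.1 shows that it is generically not Markov on $\mathcal G$. The network therefore describes each subprocess, and need not be the partial correlation graph of their sum in the sense of Dahlhaus (2000). We do not use Proposition 4.2 of Jiménez-Varón et al. (2026), which equates the network with a process-level graph.

# 5 Recovery and Estimation

The proofs for this section are in Section B of the Supplementary Material.

In Sections 5.1 and 5.2, there are $J\ge2$ scales on one known connected network. Fix lags $\tau_1=0,\tau_2,\dots,\tau_J$ for which

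$$P=[\Psi_j(\tau_i)]_{i,j=1}^J$$

is invertible. When the spectra are linearly independent, this just means that the $C(\cdot,\tau_i)$ are linearly independent, so the choice needs no knowledge of the filters. Once $P$ is found, (2) gives the spectra, and then the $\Psi_j$ at every lag.

## 5.1 Regression across Nodes

Let $F$ minimize

$$\phi(F)=|F|+J|\partial F|$$

over nonempty proper subsets of $\mathcal N$. The function $\phi$ is submodular, so a minimizer can be found in polynomial time. Put $U=\mathcal N\setminus F$, and choose an edge $(a,b)$ with $a\in F$ and $b\in\partial F$.

**Proposition 5.1 (Autocorrelation wavelets as eigenvectors).** *Suppose that $\phi(F)\le n$, which holds whenever $J\le(n-1)/\delta$ for the minimum degree $\delta$. For almost every parameter at a single time $z$, the linear equations*

$$C(z,\tau_i)[U,a]=\sum_{v\in\partial F}\sum_{l=1}^J\Phi^{(v)}_{il}\,C(z,\tau_l)[U,v],\qquad i=1,\dots,J, \tag{4}$$

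*have a unique solution. The matrix $\Phi^{(b)}$ has distinct eigenvalues. Its eigenvectors, scaled to have first entry one, are the columns of $P$. In particular, the representation is identified with known network.*

The eigenvector step is the matrix pencil idea of Roy & Kailath (1989) and Leurgans et al. (1993). The work lies in showing that the regressors are linearly independent, which we deduce from Menger's theorem. The condition $\phi(F)\le n$ says only that (4) has at least as many rows as regressors.

## 5.2 Recovery from One Conditional Independence

On a small network, time points can take the place of nodes. Let $a$ and $b$ now be nonadjacent, and let $K$ be an inclusion-minimal set that separates them, with $|K|=k$. Write $aK$ for $\{a\}\cup K$. Define forms of degree $k+1$ in $u\in\mathbb R^J$ by

$$f_r(u)=\det\Big(\sum_{i=1}^Ju_i\,C(z_r,\tau_i)[aK,bK]\Big),$$

and regard them as symmetric tensors of order $k+1$.

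**Proposition 5.2.** *Let $R\ge\binom{J+k}{k+1}-J$. For almost every parameter, the symmetric tensors orthogonal to $f_1,\dots,f_R$ form a space of dimension $J$. Contract two generic elements of this space $k-1$ times with a generic vector, obtaining matrices $Q_1$ and $Q_2$. Then $Q_1^{-1}Q_2$ has distinct eigenvalues, and its eigenvectors are the columns of $P$, up to scale.*

The tensor step follows De Lathauwer (2006) and Johnston et al. (2023). They use many equations of one variety. Here a single equation is used at many times, and only $k+2$ of the series enter.

## 5.3 Estimation with Unknown Wavelet and Network

We return to unknown, scale-specific networks. Suppose that the filters are supported in $\{0,\dots,L\}$, for a known upper bound $L$. Divide the sample into $B=\lfloor(T-L)/N\rfloor$ consecutive blocks of length $N=\lfloor\sqrt T\rfloor$. For $0\le\tau\le L$ and $u\in\mathbb R^{L+1}$, set

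$$\widehat C_b(\tau)=\frac1{2N}\sum_{t\in\text{block }b}\big(X_tX_{t+\tau}^\top+X_{t+\tau}X_t^\top\big),\qquad \widehat C_{b,u}=\sum_{\tau=0}^Lu_\tau\widehat C_b(\tau).$$

Algorithm 1 searches for combinations of lags whose inverses are sparse. It measures sparsity through the cofactors $\operatorname{cof}_{pq}$, which are polynomial in the data. A fixed $\epsilon>0$ keeps the search away from singular solutions.

---

**Algorithm 1:** Blind estimation of scales and networks.

**Stage 1: Number of scales.** Form the matrix $\widehat\Gamma[\tau,\tau']=B^{-1}\sum_b\operatorname{tr}\{\widehat C_b(\tau)\widehat C_b(\tau')\}$. Let $\widehat J$ be the number of its eigenvalues above $T^{-1/4}$. Let $\widehat\Pi$ be the projector onto the remaining eigenvectors.

**Stage 2: Sparsest basis.** For an edge set $H$, define

$$\widehat Q(u,H)=|\widehat\Pi u|^2+\frac1B\sum_b\sum_{p<q,\ (p,q)\notin H}\big(\operatorname{cof}_{pq}\widehat C_{b,u}\big)^2,\qquad \widehat h(u)=\frac1B\sum_b\big(\epsilon-\lambda_{\min}(\widehat C_{b,u})\big)_+ .$$

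Minimize $\sum_{j\le\widehat J}\{\widehat Q(u_j,H_j)+T^{-1/4}|H_j|\}$ over edge sets $H_j$ and matrices $V=[u_1,\dots,u_{\widehat J}]$ with unit columns, subject to $\sigma_{\min}(V)\ge\epsilon$ and $\max_j\widehat h(u_j)\le T^{-1/8}$. Denote a minimizer by $\widehat V$ and $(\widehat{\mathcal E}_j)$.

**Stage 3: Autocorrelation wavelets.** Let $\widehat\Psi_j$ be column $j$ of $\widehat V(\widehat V^\top\widehat V)^{-1}$, divided by its lag-zero entry and extended evenly to negative lags.

If a step is undefined, return arbitrary values.

---

For given $u$, the best $H$ is found by thresholding each pair separately, so no search over graphs is needed. What remains is a nonconvex problem whose dimension does not depend on $n$.

**Proposition 5.3 (Consistency and parametric rate).** *Let $X_t$ follow (1), with filters as in Definition 3.1 and with $J\le R\min_jm_j$. Suppose that the spectra are piecewise Lipschitz, are continuous at $z_1,\dots,z_R$, and have eigenvalues bounded away from zero. For almost every parameter and every sufficiently small fixed $\epsilon$, there is a labelling of the output such that, as $T\to\infty$,*

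$$\mathbb P\big(\widehat J=J\text{ and }\widehat{\mathcal E}_j=\mathcal E_j\text{ for all }j\big)\to1,\qquad \max_{j,\tau}|\widehat\Psi_j(\tau)-\Psi_j(\tau)|=\mathcal O_P(T^{-1/2}).$$

For local inference, let $\widetilde C(z,\tau)$ be the analogue of $\widehat C_b(|\tau|)$ on the $2M_T+1$ times nearest to $zT$. Apply the inner product correction of Nason et al. (2000) with the learned autocorrelations:

$$\widehat S_j(z)=\sum_l\widehat A^{-1}_{jl}\sum_{|\tau|\le L}\widehat\Psi_l(\tau)\widetilde C(z,\tau),\qquad \widehat A_{jl}=\sum_{|\tau|\le L}\widehat\Psi_j(\tau)\widehat\Psi_l(\tau). \tag{5}$$

Then use covariance selection (Dempster 1972): maximize $\log\det\Theta-\operatorname{tr}\{\widehat S_j(z)\Theta\}$ with zeros outside $\widehat{\mathcal E}_j$. Let $\widehat\eta_j(z)$ be the resulting partial coherence. Let $\widehat\eta_j^{\,\mathrm{or}}(z)$ be the oracle estimator, obtained by the same steps with the true $\Psi_l$ and $\mathcal E_j$.

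**Corollary 5.1 (Oracle equivalence).** *Under the conditions of Proposition 5.3, let $z\in(0,1)$ be a continuity point of the spectra, and let $M_T\to\infty$ with $M_T/T\to0$. Then*

$$\widehat\eta_j(z)-\widehat\eta_j^{\,\mathrm{or}}(z)=\mathcal O_P(T^{-1/2})=o_P(M_T^{-1/2}),\qquad \widehat\eta_j(z)-\eta_j(z)=\mathcal O_P(M_T^{-1/2}+M_T/T).$$

**Remark 3 (Need for the correction).** One might try to replace (5) by the projection periodogram of Jiménez-Varón et al. (2026, Section 5.5). Its filter has squared gain $4^{-j}w_j^3$. For a stationary process, and away from the ends of the sample, its mean is therefore $\sum_lb_{jl}S_l$ with $b_{jl}\propto\int w_j^3w_l>0$. This mixes all the active scales, contrary to their Proposition 5.4, so we keep the correction.

# 6 A Worked Example

Consider a stationary process with two scales on the path $1,2,3$, with

$$C(0)=\begin{pmatrix}4&0&2\\0&2&0\\2&0&4\end{pmatrix},\qquad C(1)=-\frac14\begin{pmatrix}2&3&1\\3&1&3\\1&3&2\end{pmatrix}.$$

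This is the smallest exceptional case. Take $F=\{1\}$, so that (4) regresses the first columns on the second, using rows 2 and 3. The solution is

$$\Phi^{(2)}=\frac13\begin{pmatrix}-1&-8\\-1&1\end{pmatrix},$$

with eigenvectors $(1,-\tfrac12)^\top$ and $(1,\tfrac14)^\top$. These are the autocorrelations at lags 0 and 1 of the first two Haar wavelets, which the procedure was never given. Solving (2) yields

$$S_1=\begin{pmatrix}2&1&1\\1&1&1\\1&1&2\end{pmatrix},\qquad S_2=\begin{pmatrix}2&-1&1\\-1&1&-1\\1&-1&2\end{pmatrix}.$$

Both are Markov on the path, while their sum $C(0)$ is not.

The banking study of Jiménez-Varón et al. (2026) has $n=83$ nodes and $\log_2T=11$ scales. At that size, eleven missing edges suffice for Proposition 4.2, and one node of degree at most seven suffices for Proposition 5.1. These are statements about the population autocovariance, and do not measure accuracy at that sample size.

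# 7 Discussion

In a Net-LSW process the network does more than reduce the number of parameters. Below an exact threshold it determines the subprocesses, so that scale-specific partial coherence has a meaning independent of any choice of wavelet. The threshold depends on the graph only through its number of missing edges, apart from one family of known networks.

Our results concern finitely many scales and generic spectra. Some restriction on the spectra is unavoidable, since two scales with proportional spectra merge into one. The asymptotics keep $n$, $J$ and $L$ fixed. Growing dimensions, and efficient computation up to the threshold with an unknown network, remain open.

# Supplementary Material

## A Technical Proofs for Section 4

**Preliminary notation.** Let $\mathbb V$ be the space of $R$-tuples of symmetric $n\times n$ matrices, with products and inverses taken componentwise. Write $S_j$ for the tuple $(S_j(z_r))_r$. For $Y\in\mathbb V$, let $\nu_j(Y)\in\mathbb R^{Rm_j}$ list its entries at the missing edges of $\mathcal G_j$. The set

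$$\mathcal M_j=\{S\succ0:\nu_j(S^{-1})=0\}$$

is a connected analytic manifold of codimension $Rm_j$. Its tangent space at $S_j$ is

$$\mathcal T_j=\{Y:\nu_j(\Theta_jY\Theta_j)=0\},$$

which contains $S_j$.

We repeatedly use the following fact. If a matrix depends rationally on the parameter, then a lower bound on its rank that holds at one parameter holds almost everywhere. We also discard the null set on which some edge entry vanishes.

### A.1 Two Lemmas

**Lemma A.1.** *No nonzero linear functional on $\mathbb V$ vanishes on a nonempty open subset of $\mathcal M_j$.*

*Proof.* By analyticity, such a functional vanishes on all of $\mathcal M_j$. Let its coefficients be $\ell_{rpq}$, for $p\le q$. Let $E$ be the adjacency matrix of $\mathcal G_j$. For small $t>0$, the matrix $S=(I-tE)^{-1}$ is Markov, and all its entries are positive because $\mathcal G_j$ is connected. For positive diagonal matrices $D_r$, the tuple $(D_rSD_r)_r$ lies in $\mathcal M_j$. Hence

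$$\sum_{r}\sum_{p\le q}\ell_{rpq}\,S[p,q]\,d_{rp}d_{rq}=0$$

for all positive $d_{rp}$. The monomials are distinct, so $\ell=0$. ∎

**Lemma A.2.** *For almost every parameter:*

*(i) for each $j$, the images of the $S_l$, $l\ne j$, in $\mathbb V/\mathcal T_j$ have rank $\min\{J-1,Rm_j\}$;*

*(ii) for each set $I$ of $s$ scales and each $j\in I$, the space $\sum_{l\in I}\mathcal T_l$ has codimension at most $\max\{0,Rm_j-2(s-1)\}$.*

*Proof.* It suffices to give one parameter for each assertion. For (i), fix $S_j$ and choose the other tuples one at a time. By Lemma A.1, each can be taken outside any given proper subspace.

For (ii), start from $\mathcal T_j$ and add the other tangent spaces one at a time. Let $\pi$ be the quotient map by the current sum. If the quotient has dimension one, Lemma A.1 gives $S_l$ with $\pi S_l\ne0$, and the new sum is $\mathbb V$.

If the quotient has dimension at least two, we claim that $\dim\pi\mathcal T_l\ge2$ for some $S_l$. Suppose not, and take a connected open subset of $\mathcal M_l$ on which $\pi S_l\ne0$. Since $S_l\in\mathcal T_l$, every derivative of $\pi S_l$ on this set is a multiple of $\pi S_l$. Thus $\pi S_l$ stays on one line, which contradicts Lemma A.1. ∎

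When $J-1\le Rm_j$ for some $j$, part (i) also shows that $S_1,\dots,S_J$ are linearly independent.

### A.2 Proof of Proposition 4.1

Fix $I$ and a set $Z$ of $\mu$ positions $(r,p,q)$ with $p<q$. Let $\mathcal Y$ be the set of invertible tuples whose inverses vanish on $Z$. Since inversion is a diffeomorphism, $\mathcal Y$ is a smooth manifold of codimension $\mu$. It is also closed under nonzero scaling.

Consider the parameters for which $\sum_{l\in I}c_lS_l\in\mathcal Y$ for some nonzero reals $c_l$. This set is semialgebraic. Suppose it has positive measure, so that it has nonempty interior. A semialgebraic family of nonempty sets has a semialgebraic selection, and a semialgebraic function on an open set is $C^1$ on a dense open subset (van den Dries 1998, Chapters 6 and 7). We may therefore take $c$ to be a $C^1$ function of the parameter on some open set. Choose a point of that set at which Lemma A.2 holds.

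Put $Y=\sum_{l\in I}c_lS_l$, and let $\mathcal T_Y$ be the tangent space of $\mathcal Y$ at $Y$. Moving $S_l$ alone, in a direction $\dot S_l\in\mathcal T_l$, gives

$$c_l\dot S_l+\sum_{i\in I}\dot c_iS_i\in\mathcal T_Y .$$

Since every $c_l$ is nonzero,

$$\sum_{l\in I}\mathcal T_l\subseteq\mathcal T_Y+\operatorname{span}\{S_l:l\in I\}.$$

Both spaces on the right contain $Y\ne0$, so their sum has codimension at least $\mu-(s-1)$. Lemma A.2(ii) now gives

$$\mu-(s-1)\le\max\{0,Rm_j-2(s-1)\},$$

which is (3). There are finitely many pairs $(I,Z)$, so the result follows. ∎

### A.3 Proof of Proposition 4.2

We first prove a statement about bases, which is also needed in Section B.

**Lemma A.3.** *Let $J\le R\min_jm_j$. For almost every parameter the following holds. Let $Y_1,\dots,Y_J$ be a basis of $\operatorname{span}\{S_j\}$ consisting of invertible tuples, where $Y_j^{-1}$ has off-diagonal support in an edge set $H_j$. Then $\sum_j|H_j|\ge\sum_j|\mathcal E_j|$. Equality implies that, after relabelling, $Y_j$ is a multiple of $S_j$ and $H_j=\mathcal E_j$.*

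*Proof.* The change of basis has nonzero determinant, so we may relabel the $Y_j$ so that $Y_j$ has a nonzero coefficient on $S_j$. If this is its only nonzero coefficient, then $H_j\supseteq\mathcal E_j$. Otherwise Proposition 4.1 gives

$$R\Big\{\binom n2-|H_j|\Big\}\le\max\{J-1,Rm_j-1\}<Rm_j,$$

so $|H_j|>|\mathcal E_j|$. Now sum over $j$. ∎

Let $(\Psi'_j,S'_j)_{j\le J'}$ be any representation of $C$. The tuples $(C(z_r,\tau))_r$, $\tau\in\mathbb Z$, span the $J$-dimensional space $\operatorname{span}\{S_j\}$, and they lie in $\operatorname{span}\{S'_j\}$. Hence $J'\ge J$. If $J'=J$, then the $S'_j$ are a basis of the same space.

If, in addition, the second representation has no more edges, Lemma A.3 makes $S'_j$ a multiple of $S_j$ as a tuple. Comparing coefficients in (2) makes $\Psi'_j$ a multiple of $\Psi_j$, and they are equal because both have value one at lag zero. Linear independence of the $\Psi_j$ then gives $S'_j(z)=S_j(z)$ for every $z$. ∎

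### A.4 Proof of Proposition 4.3

We drop the subscripts on $\mathcal M$ and $\nu$, and label the coarsest scale $J$.

**Perturbing the coarsest scale.** At dyadic level $i$, the Daubechies wavelet has squared gain

$$2^i\,g(2^{i-1}\omega)\prod_{l=0}^{i-2}g(2^l\omega+\pi).$$

Here $g(\theta)$ lies between two positive multiples of $\sin^{2d}(\theta/2)$, where $d$ is the number of vanishing moments (Daubechies 1992, Chapter 6). The ratio of level $i+1$ to level $i$ is $2g(2\theta)g(\theta+\pi)/g(\theta)$ with $\theta=2^{i-1}\omega$, and this is bounded. Hence there is $\delta_0\in(0,1)$ with $\delta_0w_J\le w_l$ for all $l<J$.

Take $c\in\mathbb R^{J-1}$ with $0<\max_l|c_l|<\delta_0$. Keep $w'_J=w_J$, and set

$$S'_J=S_J+\sum_{l<J}c_lS_l,\qquad S'_l=(1-c_l)S_l,\qquad w'_l=\frac{w_l-c_lw_J}{1-c_l}\quad(l<J). \tag{6}$$

Then $\sum_jw'_jS'_j=\sum_jw_jS_j$. Each $w'_l$ is an even, nonnegative trigonometric polynomial with mean one. By the Fejér–Riesz theorem, it is the squared gain of a real finite filter of unit norm. The $w'_j$ remain linearly independent. Whenever $S'_J\succ0$, (6) is therefore a different representation. It is Markov on $\mathcal G$ exactly when

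$$\Xi(c):=\nu\Big(\big(S_J+\textstyle\sum_{l<J}c_lS_l\big)^{-1}\Big)=0 .$$

**Part (a).** We have $\Xi(0)=0$, and the derivative at zero has columns $-\nu(\Theta_JS_l\Theta_J)$. By Lemma A.2(i), it has rank $Rm$. Near the origin, the zero set of $\Xi$ is thus a manifold of dimension $J-1-Rm$.

**Part (b): reduction to a witness.** Call $Y_1,\dots,Y_s\in\mathcal M$, with $s\ge2$ and nonzero reals $c_1,\dots,c_s$, a *witness* if

- $Y_0=\sum_lc_lY_l$ is a tuple of positive diagonal matrices, and
- $\nu(Y_1),\dots,\nu(Y_s)$ have rank $s-1$.

Suppose a witness exists, so that $s\le Rm+1=J$. By Lemma A.1, we can append $J-s$ points of $\mathcal M$, with coefficient zero, so that the rank becomes $J-1$. Up to scale, $c$ is then the only linear relation among the $\nu(Y_l)$.

Some coefficient is positive, since $Y_0\succ0$. Relabel and rescale so that $c_J=1$. Then $\nu(Y_1),\dots,\nu(Y_{J-1})$ is a basis of $\mathbb R^{Rm}$. Replacing $(Y_l,c_l)$ by $(tY_l,c_l/t)$ for $l<J$, with $t$ large, we may assume that $0<\max_{l<J}|c_l|<\delta_0$.

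At the parameter $S_l=Y_l$, the map $\Xi$ vanishes at $(c_l)_{l<J}$. Its derivative there has columns $-\nu(Y_0^{-1}Y_lY_0^{-1})$, and is invertible because $Y_0$ is diagonal. The implicit function theorem gives a nearby zero for every nearby parameter, and (6) gives the second representation.

**Part (b): reduction to six configurations.** A witness on an induced subgraph, or with fewer regimes, extends to a witness for $(\mathcal G,R)$. In $Y_l$, set every new off-diagonal entry to zero, and every new diagonal entry equal to one fixed diagonal entry of the old $Y_l$. Both conditions are preserved.

A connected graph that is not complete contains an induced path on three nodes. For $R\ge2$, it thus suffices to treat this path with two regimes. For $R=1$, we claim that a nonexceptional $\mathcal G$ contains one of five induced subgraphs: the path on four nodes, the four-cycle, the diamond (a four-clique less one edge), the claw (a star with three leaves), or the bowtie (two triangles sharing a node).

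Suppose that it contains none, and let $o$ be a node of maximum degree. If some node $y$ were at distance two from $o$, through a node $x$, then maximality would give a neighbour $x'\ne x$ of $o$ that is not adjacent to $x$. The nodes $x',o,x,y$ would induce a path or a four-cycle. So $o$ is adjacent to all other nodes, an observation due to Wolk (1962). With no diamond, $\mathcal G-o$ is a disjoint union of cliques. There are exactly two, since $\mathcal G$ has no claw and is not complete. With no bowtie, one of them is a single node. Thus $(\mathcal G,1)$ is exceptional, which proves the claim.

**Part (b): the witnesses.** The three-node path, the claw and the bowtie consist of cliques sharing a hub $o$. Let $Y_l$ be the covariance of $(x_o,\ \alpha_lx_o+e_l)$. Here $x_o$ has variance $v_l>0$, and $e_l$ is independent of $x_o$, with a positive definite covariance that is block diagonal along the cliques. Then $Y_l$ is Markov, with

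$$Y_l[o,p]=v_l\alpha_{lp},\qquad Y_l[p,q]=v_l\alpha_{lp}\alpha_{lq}\quad\text{for nonadjacent }p,q.$$

In one term with $c_l>0$, we can choose the covariance of $e_l$, with a large diagonal, so that the blocks of $Y_0$ are positive diagonal. It remains to arrange that $\sum_lc_lv_l>0$, that the displayed entries cancel in $Y_0$, and that the rank is $s-1$.

1. *Three-node path, two regimes.* Take $c=(1,-1,1)$, and give both leaves the same coefficient $\alpha_l$. In the first regime use $v=(3,3,1)$ and $\alpha=(1,2,3)$. In the second use $v=(3,1,1)$ and $\alpha=(1,2,-1)$. The required sums vanish. The missing-edge entries are $(3,12,9)$ and $(3,4,1)$, which have rank two.

2. *Claw.* Take $c_l=v_l=1$, and let $\alpha_l$ run through $(1,1,1)$, $(1,-1,-1)$, $(-1,1,-1)$ and $(-1,-1,1)$. These vectors sum to zero, and in each the product of two coordinates equals the third. The missing-edge entries therefore cancel and have rank three.

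3. *Bowtie.* Take $c_l=v_l=1$ and $\theta_l=2\pi l/5$, for $l=1,\dots,5$. Use $(\cos\theta_l,\sin\theta_l)$ on one triangle and $(\cos2\theta_l,\sin2\theta_l)$ on the other. The four cross products span the same space as $\cos\theta_l$, $\sin\theta_l$, $\cos3\theta_l$ and $\sin3\theta_l$. All the required sums vanish, and the rank is four.

The other three configurations are treated directly.

4. *Four-node path.* Take $c_l=1$ for $l=1,\dots,4$. Let $x_2,x_3$ have unit variances and correlation $\rho_l$. Put $x_1=\alpha_lx_2+e_1$ and $x_4=x_3/\alpha_l+e_4$, with independent standard noises. Use $\rho=\frac12(1,1,-1,-1)$ and $\alpha=(1,-1,2,-2)$. The edge entries are $\alpha_l$, $\rho_l$ and $1/\alpha_l$. The missing-edge entries are $\alpha_l\rho_l$, $\rho_l/\alpha_l$ and $\rho_l$. All six sum to zero over $l$, and the last three are linearly independent.

5. *Four-cycle.* Let the missing edges be $(1,2)$ and $(3,4)$. Put
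$$Y_l=\begin{pmatrix}D_l&O\\O&D_l\end{pmatrix},\qquad O=\begin{pmatrix}1&3\\3&0\end{pmatrix},\quad D_1=\begin{pmatrix}2&1\\1&8\end{pmatrix},\quad D_2=\begin{pmatrix}5/2&1\\1&16\end{pmatrix}.$$
The matrices $D_l\pm O$ are positive definite, and the Schur complements $D_l-OD_l^{-1}O$ are diagonal. Hence $Y_1$ and $Y_2$ are Markov. The difference $Y_2-Y_1$ is positive diagonal. All missing-edge entries equal one, so the rank is one.

6. *Diamond.* The same two matrices work when only $(1,2)$ is missing.

**Part (c).** Here $m=n-2$, $J=n-1$ and the minimum degree is one. Proposition 5.1 gives identification with known network.

For the second assertion, let $\mathcal H\ne\mathcal G$ be a relabelled copy of $\mathcal G$, and define $\Xi$ using the missing edges of $\mathcal H$. Take $S_J=I$. By Lemma A.1, choose $S_1,\dots,S_{J-1}\in\mathcal M$ whose entries at those $m=J-1$ positions are linearly independent. Then $\Xi(0)=0$, with invertible derivative, so $\Xi$ has a small zero $c$ for every nearby parameter. On the open subset where all edge entries are nonzero, $S_J$ is not Markov on $\mathcal H$, and hence $c\ne0$. There, (6) is a different representation with $J$ scales and no more edges. ∎

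## B Technical Proofs for Section 5

### B.1 Proof of Proposition 5.1

Write $K=\partial F$ and suppress $z$. Since $\phi(F)\le n=\phi(\mathcal N)$, the set $F$ minimizes $\phi$ over all nonempty sets.

**Disjoint paths.** Form a directed graph on $U\times\{0,1,\dots,J\}$. Each layer $j\ge1$ carries the edges of $\mathcal G$ within $U$, in both directions. There is also an arc from $(v,j)$ to $(v,0)$ for every $v$ and $j\ge1$. The sources are $K\times\{1,\dots,J\}$, and the sinks are $U\times\{0\}$.

Consider a vertex set that meets every path from a source to a sink, and let $Z_j\subseteq U$ be its part in layer $j$. For $j\ge1$, let $F_j$ consist of those $v$ for which $(v,j)$ can be reached from a source by a path avoiding this set. Then $F_j\subseteq Z_0$ and $\partial(F\cup F_j)\subseteq Z_j$. The inequality $\phi(F\cup F_j)\ge\phi(F)$ gives

$$|Z_0|+J|Z_j|\ge J|K|.$$

Averaging over $j$ yields $\sum_{j=0}^J|Z_j|\ge J|K|$. By Menger's theorem, there are $J|K|$ vertex-disjoint paths from the sources to the sinks. Thus there are disjoint sets $U_1,\dots,U_J\subseteq U$ such that, for each $j$, the sets $K$ and $U_j$ are matched by $|K|$ disjoint paths of $\mathcal G$. Paths of length zero are allowed.

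**Rank of the regressors.** We show that

$$\big[\,S_1[U,K],\dots,S_J[U,K]\,\big] \tag{7}$$

has full column rank for one parameter, and hence for almost every parameter. The link between disjoint paths and nonzero minors is standard (Sullivant et al. 2010).

Let $E_j$ be the adjacency matrix of the $j$th path system, and put $\Sigma_j=(I-tE_j)^{-1}$ for small $t>0$. The matrix $\Sigma_j[U_j,K]$ has exactly one nonzero entry in each row and column. Take $S_j=D_j\Sigma_jD_j$ with $D_j$ positive diagonal.

Expand the minor of (7) on the rows $\bigcup_jU_j$ along its column blocks. Up to nonzero column factors, it equals

$$\sum_{(U'_1,\dots,U'_J)}\pm\prod_j\Big(\det\Sigma_j[U'_j,K]\prod_{v\in U'_j}d_{jv}\Big).$$

The sum is over ordered partitions of these rows into sets of size $|K|$. Different partitions give different monomials, and $(U_1,\dots,U_J)$ has a nonzero coefficient. So the minor is nonzero for some $D_1,\dots,D_J$.

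**Diagonalization.** The rows $F$ and columns $U$ of $\Theta_jS_j=I$ give

$$S_j[F,U]=-\Theta_j[F,F]^{-1}\Theta_j[F,K]\,S_j[K,U].$$

Hence $S_j[U,a]=\sum_{v\in K}\beta_{jv}S_j[U,v]$, where $\beta_{jv}$ is a rational function of $\Theta_j$. Since $C(\tau_i)=\sum_jP_{ij}S_j$, the matrices

$$\Phi^{(v)}=P\operatorname{diag}(\beta_{1v},\dots,\beta_{Jv})P^{-1} \tag{8}$$

solve (4). The solution is unique, because the regressors are an invertible recombination of the columns of (7).

If $\Theta_j$ differs from $I$ only by the value $-t$ on the edge $(a,b)$, then $\beta_{jb}=t$. Thus $\beta_{1b},\dots,\beta_{Jb}$ are distinct for almost every parameter, and (8) determines the columns of $P$.

Any other representation on $\mathcal G$ with at most $J$ scales has exactly $J$, with an invertible matrix $P'$, because the $C(\tau_i)$ are linearly independent. It also satisfies (8), so $P'=P$ up to the order of the columns. By (2), its spectra and autocorrelations then agree with the true ones. ∎

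### B.2 Proof of Proposition 5.2

Put $c=P^\top u$. At a single time, expand

$$\det\Big(\sum_jc_jS_j[aK,bK]\Big)=\sum_{|\gamma|=k+1}g_\gamma(S_1,\dots,S_J)\,c^\gamma .$$

The coefficients of the pure powers $c_j^{k+1}$ vanish, since $K$ separates $a$ from $b$. We claim that no other $g_\gamma$ vanishes identically.

Relabel so that $1\le\gamma_1\le k$, and let $S_2=\dots=S_J=D$ be positive diagonal. Then $g_\gamma$ is a positive multiple of

$$\sum_{K'\subset K,\ |K'|=\gamma_1-1}\det S_1[aK',bK']\prod_{v\in K\setminus K'}d_v .$$

Fix one such $K'$. By minimality of $K$, some path from $a$ to $b$ avoids $K'$. Let $E$ be the adjacency matrix of that path, and take $S_1=(I-tE)^{-1}$ with $t>0$ small. Then $\det S_1[aK',bK']=S_1[a,b]>0$, so the displayed polynomial in $D$ is nonzero. This proves the claim.

The function $g_\gamma$ is homogeneous of degree $\gamma_j$ in $S_j$, so the $\binom{J+k}{k+1}-J$ nonzero functions are linearly independent. Their values at that many generic times therefore form an invertible matrix. Consequently the $f_r$ span all forms of degree $k+1$ that have no pure power of a $c_j$. These are exactly the forms vanishing at the columns $x_1,\dots,x_J$ of $P^{-\top}$.

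The orthogonal complement is spanned by the $J$ tensors $x_j^{\otimes(k+1)}$. After contraction, $Q_i=P^{-\top}\Delta_iP^{-1}$ with generic diagonal $\Delta_i$. Hence $Q_1^{-1}Q_2=P\Delta_1^{-1}\Delta_2P^{-1}$. ∎

### B.3 Proof of Proposition 5.3

Write $\widehat C_b$ and $C(z)$ for the collections of matrices at lags $0,\dots,L$, and let $C_u(z)=\sum_\tau u_\tau C(z,\tau)$.

**Lemma B.1.** *For every polynomial $p$,*

$$\frac1B\sum_bp(\widehat C_b)=\int_0^1p(C(z))\,dz+\mathcal O_P(T^{-1/2}).$$

*Moreover, $B^{-1}\sum_b\|\widehat C_b-C(bN/T)\|=\mathcal O_P(T^{-1/4})$.*

*Proof.* From (1),

$$\mathbb E(X_tX_{t+\tau}^\top)=\sum_{j,k}S_j(k/T)\psi_j(t-k)\psi_j(t+\tau-k).$$

So $\mathbb E\widehat C_b=C(bN/T)+\mathcal O(N/T)$, apart from a bounded number of blocks near jumps, where the error is $\mathcal O(1)$.

The process is $L$-dependent and Gaussian, with bounded variances. Each block sum thus splits into $2L+1$ sums of independent terms with bounded moments. It follows that $\mathbb E\|\widehat C_b-\mathbb E\widehat C_b\|^q=\mathcal O(N^{-q/2})$ for each $q\ge1$, uniformly in $b$. This gives the second assertion.

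Expand $p$ about $\mathbb E\widehat C_b$. The linear term has mean zero, so

$$\mathbb E\,p(\widehat C_b)=p(\mathbb E\widehat C_b)+\mathcal O(1/N),\qquad \operatorname{var}p(\widehat C_b)=\mathcal O(1/N).$$

For $N>2L$, nonadjacent blocks are independent. The average therefore has variance $\mathcal O(1/(BN))$. Its bias, including the Riemann sum error, is $\mathcal O(1/N+N/T+1/B)$. ∎

**Stage 1.** Let $\boldsymbol\Psi$ be the $(L+1)\times J$ matrix with entries $\Psi_j(\tau)$. By Lemma B.1, $\widehat\Gamma$ converges at rate $T^{-1/2}$ to $\boldsymbol\Psi G\boldsymbol\Psi^\top$, where $G_{jl}=\int\operatorname{tr}(S_jS_l)\,dz$. The matrix $G$ is positive definite, because the spectra are continuous at the $z_r$ and their tuples there are linearly independent. Hence $\widehat J=J$ with probability tending to one. Also $\widehat\Pi=\Pi+\mathcal O_P(T^{-1/2})$, where $\Pi$ projects onto the orthogonal complement of the range of $\boldsymbol\Psi$.

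**Consistency of Stage 2.** Define $Q$ and $h$ by replacing $\widehat\Pi$ with $\Pi$, and the block averages with the corresponding integrals for $C_u(z)$. By Lemma B.1, the coefficients of the polynomial $\widehat Q(\cdot,H)-Q(\cdot,H)$ are $\mathcal O_P(T^{-1/2})$. Likewise, $\widehat h-h=\mathcal O_P(T^{-1/4})$ uniformly on the unit sphere.

Let $u_j^0$ be the normalized columns of $\boldsymbol\Psi(\boldsymbol\Psi^\top\boldsymbol\Psi)^{-1}$, and collect them in $V^0$. Then $C_{u_j^0}=a_jS_j$ for constants $a_j>0$, and $Q(u_j^0,\mathcal E_j)=0$. Take $\epsilon$ below both $\sigma_{\min}(V^0)$ and $\inf_{j,z}a_j\lambda_{\min}(S_j(z))$. Then $h$ vanishes near each $u_j^0$, so a fixed neighbourhood of $V^0$ is feasible with probability tending to one.

Comparing the minimizer with the truth gives

$$\sum_j\widehat Q(\widehat u_j,\widehat{\mathcal E}_j)+T^{-1/4}\sum_j|\widehat{\mathcal E}_j|\le T^{-1/4}\sum_j|\mathcal E_j|+\mathcal O_P(T^{-1/2}).$$

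Since $\widehat Q\ge0$, we have $\sum_j|\widehat{\mathcal E}_j|\le\sum_j|\mathcal E_j|$ with probability tending to one. We also have

$$\sum_j\{Q(\widehat u_j,\widehat{\mathcal E}_j)+h(\widehat u_j)\}=o_P(1).$$

Consider this continuous function on the compact set of $(V,H_1,\dots,H_J)$ with unit columns, $\sigma_{\min}(V)\ge\epsilon$ and $\sum_j|H_j|\le\sum_j|\mathcal E_j|$. At any zero, the $u_j$ form a basis of the range of $\boldsymbol\Psi$. By continuity at the $z_r$, the tuples $(C_{u_j}(z_r))_r$ are positive definite, with inverses supported on $H_j$. They form a basis of $\operatorname{span}\{S_j\}$.

By Lemma A.3, the zero is therefore a relabelling of $(V^0,\mathcal E_1,\dots,\mathcal E_J)$. Compactness now gives, after relabelling, $\widehat V\to V^0$ in probability and $\widehat{\mathcal E}_j=\mathcal E_j$ with probability tending to one.

**Rate.** The function $Q(\cdot,\mathcal E_j)$ is a sum and integral of squares, all of which vanish at $u_j^0$. If its Hessian vanishes in a direction $v$, then so do the first derivatives of the squared terms. A cofactor of a symmetric matrix is its determinant times an entry of its inverse, so

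$$\Pi v=0,\qquad (\Theta_jC_v\Theta_j)(z)[p,q]=0$$

for every missing edge $(p,q)$ and almost every $z$. By continuity, $(C_v(z_r))_r\in\mathcal T_j$. Lemma A.2(i) makes $\boldsymbol\Psi^\top v$ a multiple of the $j$th coordinate vector. Together with $\Pi v=0$, this makes $v$ a multiple of $u_j^0$. Thus the Hessian is positive definite on the tangent space of the sphere.

With probability tending to one, $\widehat u_j$ is a critical point of $\widehat Q(\cdot,\mathcal E_j)$ on the sphere. The spherical gradient of $Q(\cdot,\mathcal E_j)$ at $\widehat u_j$ is then $\mathcal O_P(T^{-1/2})$. Consistency and the positive Hessian give $\widehat u_j-u_j^0=\mathcal O_P(T^{-1/2})$. Finally,

$$V^0\big((V^0)^\top V^0\big)^{-1}=\boldsymbol\Psi\operatorname{diag}(a_j^{-1}),$$

so Stage 3 is a smooth map near $V^0$ that sends $V^0$ to $\boldsymbol\Psi$. ∎

### B.4 Proof of Corollary 5.1

The mean and moment bounds in the proof of Lemma B.1 give

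$$\widetilde C(z,\tau)=C(z,\tau)+\mathcal O_P(M_T^{-1/2}+M_T/T).$$

Formula (5) is a smooth function of $(\widehat\Psi,\widetilde C)$ near the true values, where it returns $S_j(z)$. By Proposition 5.3, replacing $\widehat\Psi$ with $\Psi$ changes it by $\mathcal O_P(T^{-1/2})$.

The covariance selection objective on $\mathcal G_j$ has a negative definite Hessian, and its maximizer is $\Theta_j(z)$ when the input is $S_j(z)$. By the implicit function theorem, the maximizer is a smooth function of the input nearby, and so is the partial coherence. Since $\widehat{\mathcal E}_j=\mathcal E_j$ with probability tending to one, both assertions follow. ∎
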